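# The Value of Pilot Rewards for Experimental Design in Linear Contextual Bandits: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A pilot study contributes samples to a later experiment, and its outcomes can also indicate where that experiment should look. Jörke, Mu, Lee and Brunskill quantify the first benefit in linear contextual bandits and leave the second open. We determine its worst-case size under Gaussian noise, for a pilot drawn from a fixed policy (beyond an accuracy-independent burn-in) followed by one non-adaptive experiment. Let $N_\star$ be the sample size of the best Gaussian-width design that ignores rewards. On every $d$-dimensional instance, learning a near-optimal policy with probability 0.99 for all parameters takes $\Omega((\log d/d)^{1/3}N_\star)$ samples over the two stages. An example with a uniformly random pilot attains this bound. More generally, the limit on a pilot of size $N_\star/L$ and a follow-up of size $N_\star/G$ is $L^2G\log G\asymp d$, which is sharp up to constants when $G$ is polynomial in $d$. With at most $K$ actions per context and failure probability at most $c/\log^2K$, the saving is $O(\log^4K)$ in every dimension.

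**Keywords:** linear contextual bandits, pilot studies, two-stage experimental design, lower bounds

## 1 Introduction

Organizations that learn personalized policies often cannot revise an experiment while it runs. They can usually run a randomized pilot, inspect the results, and commit to one policy for the main study. Deciding how to divide a budget between these stages requires knowing how many later participants a pilot can replace.

The sampler-planner algorithm of Zanette et al. [11] designs a non-adaptive exploration policy from contexts alone. Jörke et al. [4] initialize it with a pilot's covariance matrix and shorten the follow-up by an *equivalent index*, the number of planned samples that would leave the same uncertainty. Their planner never reads the pilot's rewards, and they ask how those rewards could be used.

Recent work addresses neighboring questions for a single context. Gaussian-width designs [5] are optimal among fixed designs, both without initial data (Maiti et al. [8]) and with it (Chandak et al. [2]). The adaptive lower bounds that match the width in these papers concern particular action sets. Maiti et al. also show that adaptive sampling saves a factor of about $\sqrt d$ on a union of balls, by estimating the value of each ball before exploring one. Meisami [9] determines how the cost of that estimate depends on the sampling scheme. None of these results determines what a fixed pilot and one reward-informed follow-up can achieve on a general instance.

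In this work, we bound the value of pilot rewards for every context distribution and feature map, provided the pilot's design is fixed or concentrated. A reward-blind design matches any use of the rewards if it is given $L$ copies of the pilot and a $G$ times larger follow-up, where $L^2G\log G\ge d$. The loss in accuracy is a constant factor when $G$ is polynomial in $d$. A matching example shows that the largest total saving is $\Theta((d/\log d)^{1/3})$. We also show that, at sufficiently high confidence, small action sets allow only polylogarithmic savings.

The two lower bounds are the main contribution. The example combines the instance of [8] with a debiased norm estimate of the kind used in [9].

## 2 Setting

Contexts $s$ are drawn i.i.d. from $\mu$. Action $a\in\mathcal A_s$ yields reward $\phi(s,a)^\top\theta$ plus independent $\mathcal N(0,1)$ noise, where $\theta\in\mathbb R^d$ is unknown and $d\ge2$. For a policy $\pi$, let $\bar\phi_\pi=\mathbb E\,\phi(s,a)$ and $M_\pi=\mathbb E\,\phi(s,a)\phi(s,a)^\top$, with $a\sim\pi(s)$. The optimal value is
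$$h(\theta)=\mathbb E_s\max_{a\in\mathcal A_s}\phi(s,a)^\top\theta,$$
and the suboptimality of $\pi$ is $h(\theta)-\bar\phi_\pi^\top\theta$. Let $\mathcal M$ be the closure of the convex set of all $M_\pi$.

**Assumptions:** The features of each context form a compact subset of the unit ball, and maximizing actions can be selected measurably. The set $\mathcal M$ contains a positive definite matrix; otherwise we restrict to the span of the features. The learner knows $\mu$ and $\phi$, which only strengthens the lower bounds.

**Two-Stage Learners:** The learner receives $N_{\rm init}$ pilot samples. Their contexts and actions are independent of the noise and have a law that does not depend on $\theta$. Using the whole pilot and private randomness, the learner selects a policy and runs it on $N_{\rm after}\ge1$ new contexts. It then outputs a policy $\widehat\pi$. We write $\Sigma_{\rm init}$ and $Q$ for the matrices $\sum\phi\phi^\top$ of the two stages.

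The learner is *$(\epsilon,\delta)$-correct* if, for every $\theta$, the suboptimality of $\widehat\pi$ exceeds $\epsilon$ with probability at most $\delta$. It is *reward-blind* if no exploratory action depends on any reward.

**Initial Data:** For a deterministic matrix $V$, the pilot is *$V$-bounded* if $\mathbb P(\Sigma_{\rm init}\preceq V)\ge1/2$. Any fixed design is $\Sigma_{\rm init}$-bounded. The pilot is *regular* if it is $V$-bounded for some $V\in2N_{\rm init}\mathcal M$.

A pilot drawn from a fixed policy $\pi_0$, such as an A/B study, is regular once $N_{\rm init}\ge3\log(2d)/\lambda_0$. Here $\lambda_0$ is the least nonzero eigenvalue of $M_{\pi_0}$, so the threshold does not depend on $\epsilon$. To see this, whiten the features on the range of $M_{\pi_0}$ and apply the matrix Chernoff bound [10]. It states that a sum $X$ of independent positive semidefinite matrices of norm at most $R$, with $\mathbb EX=\nu I$, satisfies
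$$\mathbb P(\lambda_{\max}(X)\ge2\nu)\le de^{-\nu/(3R)},\qquad \mathbb P(\lambda_{\min}(X)\le\nu/2)\le de^{-\nu/(8R)}.\tag{1}$$

**Reward-Blind Benchmark:** For $A\succeq0$, define
$$\omega(A)=\mathbb E_{\xi\sim\mathcal N(0,A)}h(\xi),\qquad W(V,n)=\inf_{M\in\mathcal M}\omega\big((V+nM)^{-1}\big),\qquad N_\star=\frac{W(0,1)^2}{\epsilon^2},$$
where the infimum is over invertible $V+nM$.

With a fixed design $\Sigma$, least squares has error $\xi\sim\mathcal N(0,\Sigma^{-1})$. Its greedy policy has suboptimality at most $h(\xi)+h(-\xi)$, whose mean is $2\omega(\Sigma^{-1})$. By Markov's inequality and (1), one fixed policy therefore succeeds with $O(N_\star)$ samples for fixed $\delta$ and small $\epsilon$. For a single context, no deterministic design improves on this order [8].

## 3 Algorithm

We first describe the instance and the learner that will match the lower bound.

### 3.1 Block Instance

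Following [8], let $d=km$ and divide the coordinates into $k$ blocks of size $m$. There is one context, and the actions are the unit vectors supported on a single block. Writing $\theta=(\theta_1,\dots,\theta_k)$, we have $h(\theta)=\max_i\|\theta_i\|$. The *uniform policy* picks a uniform block and a uniform direction within it, so its matrix is $I/d$.

### 3.2 Screening Strategy

The learner uses the pilot only to select a block. It acts arbitrarily if a least-squares estimate is undefined.

**Algorithm 1** Screen and Follow Up

1. From a uniform pilot, compute the least-squares estimates $\hat\theta_1,\dots,\hat\theta_k$. Let $C_i$ be the $i$th diagonal block of $\Sigma_{\rm init}^{-1}$.
2. Select the block $j$ that maximizes $Z_i=\|\hat\theta_i\|^2-\operatorname{tr}C_i$.
3. For $N_{\rm after}$ steps, play a uniformly random coordinate vector of block $j$.
4. Estimate $\theta_j$ by least squares on the follow-up, and output the greedy action in block $j$.

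## 4 Main Results

The first theorem converts any use of pilot rewards into additional reward-blind data.

**Theorem 1.** *Let $L\ge1$ and $G\ge2$ satisfy $L^2G\log G\ge d$, and let $\delta\le1/100$. Set*
$$T=1+\frac{\log d}{\log G},\qquad \Gamma=725\,T^2e^{80T\sqrt\delta}.$$
*On any instance, every $(\epsilon,\delta)$-correct two-stage learner with a $V$-bounded pilot satisfies*
$$W(LV,\ GN_{\rm after})\le\Gamma\epsilon .$$

If $G\ge d^\gamma$, then $\Gamma$ is bounded by a constant depending only on $\gamma>0$. If $\delta\le1/\log^2d$, then $\Gamma=O(\log^2d)$ for every $G$.

**Corollary 1.** *If the pilot in Theorem 1 is regular, then*
$$N_\star\le\Gamma^2\,(2L\,N_{\rm init}+G\,N_{\rm after}).\tag{2}$$
*In particular, for a universal constant $c>0$,*
$$N_{\rm init}+N_{\rm after}\ \ge\ c\left(\frac{\log d}{d}\right)^{1/3}N_\star .$$

The next theorem shows that the condition on $L$ and $G$ is the right one, including its logarithm.

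**Theorem 2.** *Consider the block instance with $k\ge2$ and $m\ge\log k$. Let $\epsilon\le1$, $\delta\le1/100$ and $\ell=\log(16k/\delta)$.*

*(i) We have $\frac2\pi km^2\le\epsilon^2N_\star\le6km^2$. Every $(\epsilon,\delta)$-correct reward-blind learner, even a randomized one, uses at least $km^2/(256\epsilon^2)$ samples in total.*

*(ii) Algorithm 1 is $(\epsilon,\delta)$-correct, and its pilot is regular, when*
$$N_{\rm init}=\left\lceil\frac{256\,d(\sqrt{m\ell}+\ell)}{\epsilon^2}\right\rceil,\qquad N_{\rm after}=\left\lceil\frac{128\,m(m+\log(4/\delta))}{\epsilon^2}\right\rceil.$$

For fixed $\delta$, these sizes are $O(N_\star/L)$ and $O(N_\star/G)$ with $G=k$ and $L=\sqrt{m/\log k}$. This pair satisfies $L^2G\log G=d$ exactly, so (2) is tight up to constants whenever $k\ge d^\gamma$. Taking $m=\lceil k^2\log k\rceil$ makes both stages $O(N_\star/k)$. Hence, over regular pilots and instances of dimension at most $d$, the largest total saving is $\Theta((d/\log d)^{1/3})$.

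The other end of the trade-off shows what a covariance-based index misses. On the block instance, the uncertainty measure of [4] is $\lambda_{\min}(\Sigma)^{-1/2}$, which the uniform policy already minimizes over $\mathcal M$. Yet for a large constant $k$, a uniform pilot of size $O(N_\star/\sqrt d)$ removes 99% of the reward-blind budget as $d\to\infty$. Each pilot sample then replaces $\Omega(\sqrt d)$ later samples. Taking $L=\sqrt d$ and $G=2$ in (2) shows that this coefficient is correct up to logarithmic factors when $\delta=1/\log^2d$ and $d$ is large.

The block instance has many actions. With few actions, the saving is small in every dimension.

**Theorem 3.** *Suppose $|\mathcal A_s|\le K$ for all $s$, where $K\ge2$. Let $\eta=1/(1000\log K)$ and $\delta\le(\eta/80)^2$. Every $(\epsilon,\delta)$-correct two-stage learner with a $V$-bounded pilot satisfies*
$$W\big(256\eta^{-4}V,\ 4\eta^{-1}N_{\rm after}\big)\le8\epsilon .$$
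*If the pilot is regular, then for a universal constant $C$,*
$$N_\star\le C\,(N_{\rm init}\log^4K+N_{\rm after}\log K).$$

## 5 Proofs

Write $n=N_{\rm after}$, and let $g$ denote a standard Gaussian vector. We use the Gaussian Poincaré and concentration inequalities and the variational formula for relative entropy, all in [1].

### 5.1 Gaussian Priors

Since $h$ is convex and positively homogeneous, $\omega$ is nonnegative and monotone in the semidefinite order, and $\omega(tA)=\sqrt t\,\omega(A)$. Let $M_D$ maximize $\log\det$ over $\mathcal M$. As in [6], first-order optimality gives
$$\operatorname{tr}(M_D^{-1}M)\le d\quad\text{for all }M\in\mathcal M.\tag{3}$$

Let $\mathbb P_A$ and $\mathbb E_A$ refer to running the learner with $\theta\sim\mathcal N(0,A)$. Thus $\mathbb P_0$ corresponds to $\theta=0$. For every $A$ we have $\mathbb E_AQ\in n\mathcal M$. The following lemma extends the Gaussian-prior argument of [8] to two stages.

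**Lemma 1.** *Under $\mathbb P_A$, let $A_0$ and $A_1$ be the posterior covariances after the pilot and after both stages, and let $B=A_0-A_1$. Then*
$$A-A_0\preceq A\Sigma_{\rm init}A,\qquad 0\preceq B\preceq A_0\preceq A,\qquad B\preceq A_0QA_0 .$$
*If the suboptimality exceeds $\epsilon$ with $\mathbb P_A$-probability at most $\delta'$, then*
$$(1-3.5\sqrt{\delta'})\,\omega(A)\le\epsilon+\mathbb E_A\,\omega(A-A_0)+\mathbb E_A\,\omega(B).$$
*This also holds with no follow-up, in which case $B=0$.*

*Proof.* Let $\mu_0$ and $\mu_1$ be the two posterior means. Given the pilot design, $\mu_0\sim\mathcal N(0,A-A_0)$. Given the pilot data, the private randomness and the follow-up contexts and actions are independent of $\theta$. Conditionally on all of these, $\theta\sim\mathcal N(\mu_0,A_0)$ and $\mu_1-\mu_0\sim\mathcal N(0,B)$.

Observing a design $\Sigma$ changes a covariance $A$ to $A^{1/2}(I+X)^{-1}A^{1/2}$, where $X=A^{1/2}\Sigma A^{1/2}$. The matrix inequalities follow from $0\preceq I-(I+X)^{-1}\preceq X$. By subadditivity of $h$,
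$$\mathbb E_A\,\bar\phi_{\widehat\pi}^\top\theta=\mathbb E_A\,\bar\phi_{\widehat\pi}^\top\mu_1\le\mathbb E_Ah(\mu_1)\le\mathbb E_A\,\omega(A-A_0)+\mathbb E_A\,\omega(B).$$

The suboptimality is at most $D(\theta)=h(\theta)+h(-\theta)$, whose mean is $2\omega(A)$. The map $g\mapsto D(A^{1/2}g)$ is a seminorm. If its Lipschitz constant is $\sigma$, it dominates $|v^\top g|$ for some $v$ of norm $\sigma$. Hence $\sigma\le\sqrt{\pi/2}\,\mathbb E_AD$, and the Poincaré inequality gives
$$\mathbb E_AD^2\le(1+\pi/2)\cdot4\omega(A)^2\le3.5^2\omega(A)^2.$$
By Cauchy–Schwarz, the mean suboptimality $\omega(A)-\mathbb E_A\bar\phi_{\widehat\pi}^\top\theta$ is at most $\epsilon+3.5\sqrt{\delta'}\,\omega(A)$. ∎

In the proofs of Theorems 1 and 3, we first condition the pilot design on $\Sigma_{\rm init}\preceq V$. This at most doubles the failure probability, and the design remains independent of $\theta$ and the noise.

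We also choose a matrix $S\succ0$ and *normalize* by $\phi\mapsto S^{1/2}\phi$ and $\theta\mapsto S^{-1/2}\theta$. Rewards are unchanged and $S$ becomes $I$. Write $w$ for $\omega(S)$, which is $\omega(I)$ in the new coordinates, and set $\kappa=5\sqrt\delta\le1/2$. If $\Sigma_{\rm init}\preceq I/\Lambda$ in these coordinates, Lemma 1 gives
$$(1-\kappa)\,\omega(A)\le\epsilon+\Lambda^{-1/2}w+\mathbb E_A\,\omega(B)\qquad\text{for all }0\preceq A\preceq I.\tag{4}$$

### 5.2 Proof of Theorem 1 and Corollary 1

An isotropic prior is not enough. On the block instance it makes all blocks about equally good, so the learner can concentrate on any one. We therefore use a realization of $B$, which records what the learner chose to learn, as the next prior. This prior keeps much of the width but has small trace. The pilot cannot locate it, so the learner cannot aim at it, and the step can be repeated.

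**Normalization.** Set
$$J=\lfloor4T\rfloor,\qquad\rho=(1-\kappa)^{-J},\qquad\Lambda=(32T\rho)^2,\qquad\bar M=\mathbb E_0Q/n .$$
Then $\rho\le2^J$ and $\rho\le e^{2\kappa J}\le e^{40T\sqrt\delta}$. Normalize with
$$S^{-1}=\Lambda\big(LV+Gn(M_D+\bar M)\big).$$
Each summand is now at most $I$. Together with (3), this gives
$$\Sigma_{\rm init}\preceq\frac I{\Lambda L},\qquad\mathbb E_0Q\preceq\frac I{\Lambda G},\qquad\mathbb E_I\operatorname{tr}Q\le\frac d{\Lambda G}.\tag{5}$$
For $A\preceq I$ we have $A_0^2\preceq A_0\preceq A$, so Lemma 1 also gives
$$\operatorname{tr}B\le\operatorname{tr}(AQ).\tag{6}$$

**The follow-up rarely aims at the prior.** We define an event $\mathcal E_A$ for two kinds of prior and show that $\mathbb P_A(\mathcal E_A)\le\Lambda^{-1/2}$.

For $A=I$, let $\mathcal E_I=\{\operatorname{tr}Q>d/(4G)\}$. By (5) and Markov's inequality, its probability is at most $4/\Lambda\le\Lambda^{-1/2}$.

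For $0\preceq A\preceq I$ with $\operatorname{tr}A\le d/G$, let
$$\mathcal E_A=\Big\{\operatorname{tr}(AQ)>\frac{\operatorname{tr}A}{4\sqrt G}\Big\}.$$
By (5) and Markov's inequality, $\mathbb P_0(\mathcal E_A)\le4/(\Lambda\sqrt G)$.

Given the pilot's feature matrix $\Phi$, its rewards have law $\mathcal N(0,I+\Phi A\Phi^\top)$ under $\mathbb P_A$ and $\mathcal N(0,I)$ under $\mathbb P_0$. Let $\lambda_i$ be the eigenvalues of $A^{1/2}\Sigma_{\rm init}A^{1/2}$. Each is at most $1/(\Lambda L)$, and their sum is at most $\operatorname{tr}A/(\Lambda L)$. By the usual second-order bound, also used in [9], the relative entropy between these laws is
$$\frac12\sum_i\big(\lambda_i-\log(1+\lambda_i)\big)\le\frac14\sum_i\lambda_i^2\le\frac d{4\Lambda^2L^2G}\le\frac{\log G}{4\Lambda^2}.$$

The matrix $Q$ is generated from the pilot data by a rule that does not depend on $\theta$. The same bound therefore holds for the relative entropy of its law under $\mathbb P_A$ with respect to its law under $\mathbb P_0$. Apply the variational inequality $\mathbb E_Af\le\mathrm{KL}+\log\mathbb E_0e^f$ to $f=\frac12(\log G)\mathbf 1_{\mathcal E_A}$:
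$$\frac{\log G}2\,\mathbb P_A(\mathcal E_A)\le\frac{\log G}{4\Lambda^2}+\sqrt G\,\mathbb P_0(\mathcal E_A)\le\frac{\log G}{4\Lambda^2}+\frac4\Lambda .$$
Since $G\ge2$ and $\Lambda\ge32^2$, we obtain $\mathbb P_A(\mathcal E_A)\le13/\Lambda\le\Lambda^{-1/2}$.

**Passing to the next prior.** For either kind of prior, $0\le\omega(B)\le w$. Thus (4) implies
$$\mathbb E_A\big[\omega(B)\mathbf 1_{\mathcal E_A^c}\big]\ge(1-\kappa)\,\omega(A)-\epsilon-2\Lambda^{-1/2}w .$$
Some outcome outside $\mathcal E_A$ therefore yields a value $A'$ of $B$ such that
$$\omega(A')\ge(1-\kappa)\,\omega(A)-\epsilon-2\Lambda^{-1/2}w.\tag{7}$$
We have $0\preceq A'\preceq I$. By (6), $\operatorname{tr}A'\le d/(4G)$ if $A=I$, and $\operatorname{tr}A'\le\operatorname{tr}A/(4\sqrt G)$ otherwise. So $A'$ is a deterministic prior covariance of the second kind, and we may apply the same step to it.

**Iteration.** Start at $I$ and take $J$ steps, ending at $A^\dagger$. By (7),
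$$\omega(A^\dagger)\ge\frac w\rho-4T\epsilon-8T\Lambda^{-1/2}w=\frac{3w}{4\rho}-4T\epsilon .$$
On the other hand, $G^{(J+1)/2}\ge G^{2T}=G^2d^2\ge4d$, so
$$\operatorname{tr}A^\dagger\le4^{-J}d\,G^{-(J+1)/2}\le4^{-J-1}.$$
Since $A^\dagger\preceq(\operatorname{tr}A^\dagger)I$, this gives $\omega(A^\dagger)\le2^{-J-1}w\le w/(2\rho)$. Comparing the two bounds yields $w\le16T\rho\epsilon$.

In the original coordinates, $M=(M_D+\bar M)/2$ lies in $\mathcal M$ and satisfies $(LV+GnM)^{-1}\preceq2\Lambda S$. Hence
$$W(LV,Gn)\le\sqrt{2\Lambda}\,w\le512\sqrt2\,T^2\rho^2\epsilon\le\Gamma\epsilon .\qquad∎$$

*Proof of Corollary 1.* If $V\in2N_{\rm init}\mathcal M$, convexity of $\mathcal M$ gives, for $a,b>0$,
$$W(aV,b)^2\ge\frac{W(0,1)^2}{2aN_{\rm init}+b}.\tag{8}$$
With Theorem 1, this proves (2). Now take $L=G=2(d/\log d)^{1/3}$. Since $d/\log d\ge\sqrt d$, we have $G\ge2$ and $\log G\ge\frac16\log d$. Thus $L^2G\log G\ge d$ and $T\le7$, so $\Gamma$ is bounded by a universal constant. ∎

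### 5.3 Proof of Theorem 2

**(i)** Every invertible $M\in\mathcal M$ is block diagonal with trace one. Some block $M_i$ has trace at most $1/k$, so $\operatorname{tr}M_i^{-1}\ge km^2$. In an eigenbasis of $M_i$, Jensen's inequality applied to the absolute values of the coordinates gives
$$\omega(M^{-1})\ge\mathbb E\|M_i^{-1/2}g\|\ge\sqrt{2km^2/\pi}.$$
For $M=I/d$, Gaussian concentration gives $\omega(M^{-1})\le\sqrt d(\sqrt m+\sqrt{2\log k})\le\sqrt{6km^2}$.

Now consider a reward-blind learner with $N$ samples, and regard its whole experiment as a pilot with design $\Sigma$. Some block, with projector $P$, has $\mathbb E\operatorname{tr}(P\Sigma)\le N/k$. Take $A=aP$ with $a=16\epsilon^2/m$. Then
$$(1-3.5\sqrt\delta)\,\omega(A)\ge0.65\sqrt{2am/\pi}\ge2\epsilon,\qquad\mathbb E\,\omega(A\Sigma A)\le a\sqrt{N/k}.$$
Lemma 1 gives $\epsilon\le a\sqrt{N/k}$, that is, $N\ge km^2/(256\epsilon^2)$.

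**(ii)** The pilot size exceeds $8d\log(4d/\delta)$, so the pilot is regular. By (1), $\Sigma_{\rm init}\succeq\tau I$ with $\tau=N_{\rm init}/(2d)$, except with probability $\delta/4$. Condition on such a design. Then $\xi_i=\hat\theta_i-\theta_i$ has law $\mathcal N(0,C_i)$ with $C_i\preceq I/\tau$. Set
$$r_i=\|\theta_i\|,\qquad b^2=2(\sqrt{m\ell}+\ell)/\tau\le\epsilon^2/64 .$$

By [7, Lemma 1], except with probability $2e^{-\ell}$,
$$\big|\|\xi_i\|^2-\operatorname{tr}C_i\big|\le2\|C_i\|_F\sqrt\ell+2\|C_i\|\ell\le b^2.$$
Also $|\theta_i^\top\xi_i|\le r_i\sqrt{2\ell/\tau}\le r_ib$, except with probability $2e^{-\ell}$. A union bound shows that, except with probability $\delta/4$, every block satisfies
$$(r_i-b)^2-2b^2\le Z_i\le(r_i+b)^2 .$$
Since $Z_j\ge Z_i$ for all $i$, we get $r_j\ge\max_ir_i-(2+\sqrt2)b\ge h(\theta)-\epsilon/2$.

In the follow-up, each coordinate of block $j$ is played at least $n/(2m)$ times, except with probability $me^{-n/(8m)}\le\delta/4$. Outside a further event of probability $\delta/4$, the estimate of $\theta_j$ then has error at most
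$$\sqrt{2m/n}\,\big(\sqrt m+\sqrt{2\log(4/\delta)}\big)\le\epsilon/4.$$
The greedy action has value at least $r_j-\epsilon/2\ge h(\theta)-\epsilon$. ∎

### 5.4 Proof of Theorem 3

With few actions, a small random contraction of the prior must reduce its width. We prove this using soft-max smoothing and Gaussian integration by parts, in the manner of [3].

**Lemma 2.** *Suppose $|\mathcal A_s|\le K$ for all $s$, and let $\eta=1/(1000\log K)$. If $H$ is a random symmetric matrix with $0\preceq H\preceq\eta I$ and $\mathbb EH\succeq\frac\eta2I$, then*
$$\mathbb E\,\omega\big((I-H)^2\big)\le(1-\eta/4)\,\omega(I).$$

*Proof.* It suffices to treat one context and then average. List its features as $x_1,\dots,x_K$, repeating some if necessary. Let $h_s(y)=\max_ix_i^\top y$ and $v=\mathbb Eh_s(g)$. Considering two actions at a time gives $\|x_i-x_j\|^2\le2\pi v^2$. If $v=0$, all features coincide and there is nothing to prove.

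Otherwise, set $\beta=16\log K/(\eta v)$ and $f(y)=\beta^{-1}\log\sum_ie^{\beta x_i^\top y}$. Let $p_i(y)$ be the probabilities proportional to $e^{\beta x_i^\top y}$. The difference $f(y)-y^\top\nabla f(y)$ is the entropy of $p$ divided by $\beta$, so
$$h_s\le f\le h_s+\frac{\eta v}{16},\qquad h_s(y)-\frac{\eta v}{16}\le y^\top\nabla f(y)\le h_s(y).$$
Also,
$$\nabla^2f=\frac\beta2\sum_{i,j}p_ip_j(x_i-x_j)(x_i-x_j)^\top\succeq0.$$

For fixed $H$ and $t\in[0,1]$, let $R=I-tH$ and $\psi(t)=\mathbb E_gf(Rg)$. Integration by parts gives $\psi'(0)=-\operatorname{tr}(H\,\mathbb E_g\nabla^2f(g))$ and $\mathbb E_g\operatorname{tr}\nabla^2f(g)=\mathbb E_g\,g^\top\nabla f(g)$. Therefore
$$\mathbb E_H\,\psi'(0)\le-\frac\eta2\Big(1-\frac\eta{16}\Big)v .$$

Since $I/4\preceq R^2\preceq I$, integration by parts also gives
$$\mathbb E_g\operatorname{tr}\nabla^2f(Rg)\le4\,\mathbb E_g\operatorname{tr}\big(R^2\nabla^2f(Rg)\big)=4\,\mathbb E_g(Rg)^\top\nabla f(Rg)\le4v .$$
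The second derivative is
$$\psi''(t)=\frac\beta2\,\mathbb E_g\sum_{i,j}p_i(Rg)\,p_j(Rg)\big((x_i-x_j)^\top Hg\big)^2.$$
Each square is at most $\eta^2\|x_i-x_j\|^2\zeta_{ij}^2$ for a standard normal variable $\zeta_{ij}$. With $u=30\log K$, use $\zeta^2\le u+(\zeta^2-u)_+$ and $\mathbb E(\zeta^2-u)_+\le2e^{-u/2}=2K^{-15}$. Bounding $p_ip_j$ by one in the tail term,
$$\psi''(t)\le4\eta^2uv+2\pi\beta\eta^2v^2K^{-13}=\big(0.12+32\pi K^{-13}\log K\big)\eta v\le\frac{\eta v}4 .$$
Taylor's theorem now yields
$$\mathbb E\,h_s((I-H)g)\le\mathbb E_H\psi(1)\le v+\frac{\eta v}{16}-\frac\eta2\Big(1-\frac\eta{16}\Big)v+\frac{\eta v}8\le\Big(1-\frac\eta4\Big)v.\qquad∎$$

*Proof of Theorem 3.* Let $\Lambda=(16/\eta)^2$. For $M\in\mathcal M$, set
$$S(M)=\big(\Lambda V+2\eta n(M_D+M)\big)^{-1}.$$
The map $M\mapsto\mathbb E_{S(M)}Q/n$ sends the compact convex set $\mathcal M$ into itself. It is continuous, because the law of the pilot data is continuous in total variation as a function of the prior covariance, while $Q$ is bounded and generated from those data by a fixed rule. Brouwer's theorem gives a fixed point $\bar M$.

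Normalize with $S=S(\bar M)$ and use the prior $A=I$. Then $\Sigma_{\rm init}\preceq I/\Lambda$ and $\mathbb E_IQ\preceq I/(2\eta)$. Let $H=(\eta^{-1}I+2Q)^{-1}$. We have $0\preceq H\preceq\eta I$, and operator convexity of the inverse gives $\mathbb E_IH\succeq\frac\eta2I$. Moreover,
$$A_1=(I+\Sigma_{\rm init}+Q)^{-1}\succeq2H,\qquad\text{so}\qquad B\preceq I-2H\preceq(I-H)^2 .$$
Since $\kappa\le\eta/16$, inequality (4) and Lemma 2 give
$$\Big(1-\frac\eta{16}\Big)w\le\epsilon+\frac\eta{16}w+\Big(1-\frac\eta4\Big)w .$$
Hence $\omega(\eta^2S)=\eta w\le8\epsilon$ in the original coordinates. As
$$(\eta^2S)^{-1}=256\eta^{-4}V+4\eta^{-1}n\cdot\tfrac12(M_D+\bar M),$$
the first claim follows. The second follows from (8). ∎

## 6 Conclusion

For a regular pilot and one non-adaptive follow-up, using the pilot's rewards reduces the worst-case total sample size by at most a factor of order $(d/\log d)^{1/3}$. A uniformly randomized pilot attains this factor. This settles how far pilot rewards can improve on reward-blind planning in this part of the setting of [4].

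Some restriction on the pilot is necessary. The adaptive screening of [8] saves about $\sqrt d$, so the cube-root bound does not extend to the adaptive pilots that [4] also allows. Two quantitative questions remain: whether $\Gamma$ can be made constant when $G$ is subpolynomial in $d$, and what the optimal powers of $\log K$ are in Theorem 3.
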